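# Optimal Coupling Schedules for Multimodal Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model driven by the exact empirical score eventually collapses onto its training set. We determine how far a coupling between two modalities can postpone this transition. We fix the relaxation rate $\beta$ and the noise, allow any divergence free coupling with Lipschitz constant $g$, and locate collapse by the mutual information criterion. For isotropic Gaussian data, the best schedule of $2\times2$ coupling matrices is the symmetric coupling with one reversal of sign. For the same data and $g<\beta$, linear schedules can lower the required number of samples from $n$ to at best $n^{\sqrt{1-g^2/\beta^2}}$, and this exponent is sharp at long times. For arbitrary data with bounded second moment and entropy per dimension, three regimes appear as $g\to\infty$. Under constant $2\times2$ couplings the collapse time stays bounded away from zero. The optimum over linear schedules is $(\frac32+o(1))\log g/g$, and the optimum over nonlinear couplings is $(1+o(1))\log g/g$.

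## 1. Introduction

Diffusion models generate data by reversing a noising process [3]. When the exact score of $n$ training points is used, the reverse process first selects a class and then locks onto a single training point. Biroli et al. [2] call these transitions speciation and collapse. Since generation runs towards $t=0$, a smaller collapse time $t_C$ means that memorization begins later.

Albrychiewicz, Franco Valiente and Chen [1] extended this picture to two modalities joined by a constant linear coupling. They found numerically that $t_C$ hardly moves with the coupling strength. They also proposed time dependent and nonlinear couplings, and suggested that the order of the interactions may matter as much as their strength. This raises the question of how small $t_C$ can be made by any coupling of a given strength.

To our knowledge, later work has not addressed it. Lu and Tang [5] treat constant nonreversible drifts and argue that collapse is controlled by the trace of the drift. Hunt, Kamb and Ganguli [4] locate collapse for general channels through mutual information. The follow-up [6] concerns speciation in transformers. Scalar and matrix valued noise schedules are designed in [7, 8], with sampling error as the objective.

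In this work we give lower bounds on $t_C$ and couplings that attain them, exactly or asymptotically. The framework is set up in §2. All the drifts that we compare have the same divergence and the same noise, so no gain comes from rescaling time.

In §3 we study linear schedules. For isotropic Gaussian data and $g<\beta$, we show that they lower the required value of $\log n$ at best by the factor $\sqrt{1-g^2/\beta^2}$ (Theorem 1). For the same data and every $g$, we solve the optimization over $2\times2$ schedules exactly (Theorem 2). One sign reversal is optimal, so time dependence helps while noncommuting matrices add nothing.

In §4 we bound the entropy that a nonlinear coupling can produce (Theorem 3). This explains why $t_C$ cannot be lowered appreciably at the parameters of [1]. The argument extends Villani's proof [10] of Costa's concavity theorem [9] and ends in a Riccati inequality of Li–Yau type [11]. Related inequalities on manifolds appear in [12], and comparisons in the opposite direction appear in [13].

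In §5 we find the strong coupling limit for general data, uniformly in the dimension (Theorem 4). Logarithmic time scales are familiar from fluid mixing, both as bounds [14] and in examples [15], and Bernoulli maps are used to accelerate random walks in [16]. We borrow the baker's map from that subject. The contribution here is the sharp constant per unit of Lipschitz norm, which is $3/2$ for linear couplings and $1$ for nonlinear ones.

## 2. Theoretical Framework of Coupling Schedules

Let $Z=(X,Y)\in\mathbb R^D$ with $D=2d$, and consider
$$dZ_t=\big(-\beta Z_t+u(Z_t,t)\big)dt+\sigma_W\,dW_t,\qquad \beta,\sigma_W>0. \tag{2.1}$$
A *coupling of strength* $g>0$ is a field $u$, piecewise continuous in $t$, such that each $u(\cdot,t)$ is $g$-Lipschitz and divergence free. The last condition is automatic for a *cross coupling* $u=(u_X(Y,t),u_Y(X,t))$. We use three nested classes.

- $\mathcal C_g$ contains the constant couplings $u=(G\otimes I_d)z$, with $G$ a traceless $2\times2$ matrix and $\|G\|\le g$. Both couplings of [1] belong to it.
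- $\mathcal L_g$ contains the linear schedules $u=G(t)z$, with $G(t)$ a traceless $D\times D$ matrix and $\|G(t)\|\le g$.
- $\mathcal U_g$ contains all couplings of strength $g$.

Write $h$ for differential entropy and $\mathsf N=e^{2h/D}/(2\pi e)$ for entropy power. Throughout, the data satisfy
$$\mathbb E|Z_0|^2\le vD,\qquad \mathsf N(Z_0)=\sigma^2>0. \tag{2.2}$$
By *Gaussian data* we mean $Z_0\sim\mathcal N(\mu,\sigma^2I_D)$. We use standard information inequalities [17], including the entropy power inequality $\mathsf N(A+B)\ge\mathsf N(A)+\mathsf N(B)$ for independent $A,B$.

With $\alpha=D^{-1}\log n>0$, define
$$\mathcal I_u(t)=\frac1D I(Z_0;Z_t),\qquad t_C(u)=\inf\{t>0:\ \mathcal I_u(t)\le\alpha\}. \tag{2.3}$$
This is the criterion of [2, 4], which we adopt as the definition of collapse. Thus $e^{D\mathcal I_u(t)}$ samples are required to avoid collapse down to time $t$.

The rescaled process $\tilde Z_t=e^{\beta t}Z_t$ carries the same information and solves
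$$d\tilde Z_t=\tilde u(\tilde Z_t,t)\,dt+\sqrt{w(t)}\,dW_t,\qquad w(t)=\sigma_W^2e^{2\beta t}. \tag{2.4}$$
Here $\tilde u(z,t)=e^{\beta t}u(e^{-\beta t}z,t)$ lies in the same class as $u$. Without coupling, the accumulated noise variance is
$$\nu(t)=\int_0^tw(s)\,ds=\sigma_W^2e^{\beta t}\frac{\sinh\beta t}{\beta},$$
and Gaussian data have $\mathcal I_0(t)=\frac12\log(1+\sigma^2/\nu(t))$.

For a linear schedule, let $\dot\Phi=G\Phi$ with $\Phi(0)=I$. Then $\Phi(t)^{-1}\tilde Z_t$ equals $Z_0$ plus independent Gaussian noise of covariance
$$\Omega(t)=\int_0^tw(s)P(s)\,ds,\qquad P(s)=\Phi(s)^{-1}\Phi(s)^{-\intercal},\qquad\det P(s)=1. \tag{2.5}$$
For Gaussian data, therefore,
$$\mathcal I_u(t)=\frac1{2D}\log\det\big(I+\sigma^2\Omega(t)^{-1}\big). \tag{2.6}$$
For constant couplings, setting (2.6) equal to $\alpha$ gives exactly the collapse condition $\alpha=\frac14\log(\det C/\det Q)$ of [1]. A mixture of two such Gaussians changes $\mathcal I_u$ by at most $(\log2)/D$, since the class label carries one bit.

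## 3. The Linear Coupling Schedule

Let $F=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The *reversal at time* $\tau$ uses the symmetric coupling $gF\otimes I_d$ before $\tau$ and $-gF\otimes I_d$ afterwards. On the common and difference modes, $\Omega(t)$ then has the eigenvalues
$$\nu_\pm(t,\tau)=\int_0^tw(s)\,e^{\mp2gx_\tau(s)}ds,\qquad x_\tau(s)=\min(s,2\tau-s). \tag{3.1}$$
The choice $\tau=t$ is the constant symmetric coupling, and $\chi_\pm=\sigma^2/\nu_\pm(t,t)$ are the ratios used in [1].

Our bounds come from viewing all the noise from one intermediate time $p$. The matrix $\Phi(p,s)=\Phi(p)\Phi(s)^{-1}$ has determinant one and singular values in $[e^{-g|p-s|},e^{g|p-s|}]$. Hence
$$P(s)\preceq e^{2g|p-s|}P(p),\qquad \operatorname{tr}\big(P(p)^{-1}P(s)\big)=\|\Phi(p,s)\|_F^2\le D\cosh 2g(p-s). \tag{3.2}$$
For the second bound, sum the inequality $e^{y}\le\cosh a+(y/a)\sinh a$, valid for $|y|\le a$, over the logarithms of the squared singular values. These logarithms add up to zero.

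### 3.1. A Bound for All Linear Schedules

**Theorem 1.** *For all data satisfying (2.2), all $u\in\mathcal L_g$ and all $t>0$,*
$$\mathcal I_u(t)\ge\tfrac12\log\big(1+\sqrt{\chi_+\chi_-}\big). \tag{3.3}$$
*For Gaussian data and $g<\beta$, put $\gamma=\sqrt{1-g^2/\beta^2}$. Then $\mathcal I_u(t)\ge\gamma\,\mathcal I_0(t)$ for all $t$, and*
$$\lim_{t\to\infty}\ \inf_{u\in\mathcal L_g}\frac{\mathcal I_u(t)}{\mathcal I_0(t)}=\gamma .$$

*Proof.* Write $\nu_\pm=\nu_\pm(t,t)$. By the arithmetic–geometric mean inequality and (3.2),
$$(\det\Omega)^{1/D}\le\frac1D\operatorname{tr}\big(P(p)^{-1}\Omega\big)\le\tfrac12\big(e^{2gp}\nu_++e^{-2gp}\nu_-\big).$$
Choose $p\in[0,t]$ with $e^{4gp}=\nu_-/\nu_+$. The right side becomes $\sqrt{\nu_+\nu_-}$. The entropy power inequality gives $\mathcal I_u\ge\frac12\log(1+\sigma^2(\det\Omega)^{-1/D})$, which proves (3.3).

For $g<\beta$,
$$\nu_+\nu_-=\sigma_W^4e^{2\beta t}\,\frac{\sinh^2\beta t-\sinh^2gt}{\beta^2-g^2}\le\frac{\nu(t)^2}{\gamma^2}.$$
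Since $\log(1+\gamma x)\ge\gamma\log(1+x)$, we get $\mathcal I_u\ge\gamma\mathcal I_0$.

For sharpness, use the reversal at $\tau=(t-a)/2$, where $e^{4ga}=(\beta+g)/(\beta-g)$. From (3.1),
$$\nu_\pm(t,\tau)=\frac{\sigma_W^2e^{2\beta t\pm2ga}}{2(\beta\pm g)}+O\big(e^{(\beta+g)t}\big)=(1+o(1))\frac{\nu(t)}{\gamma}.$$
Substituting in (2.6) gives $\mathcal I_u/\mathcal I_0\to\gamma$. ∎

The collapse equation of [1] involves the product $(1+\chi_+)(1+\chi_-)$. By (3.3), a schedule can at best replace both ratios by their geometric mean.

### 3.2. The Optimal Schedule

**Theorem 2.** *For Gaussian data and any $g,t>0$, the minimum of $\mathcal I_u(t)$ over all schedules in $\mathcal L_g$ of the form $G(s)\otimes I_d$, with $G(s)$ of size $2\times2$, equals*
$$\min_{0\le\tau\le t}\ \frac14\log\left[\Big(1+\frac{\sigma^2}{\nu_+(t,\tau)}\Big)\Big(1+\frac{\sigma^2}{\nu_-(t,\tau)}\Big)\right]. \tag{3.4}$$
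*Every minimizing $\tau$ lies strictly between $0$ and $t$. The least collapse time in this class is the first $t$ at which (3.4) equals $\alpha$, and a single reversal attains it.*

*Proof.* Drop the factor $I_d$, and rescale $w$ so that $\sigma=1$. Fix a schedule with noise matrix $\Omega$, and define $c>0$ by $\det(I+\Omega^{-1})=1+1/c$. Each eigenvalue $\lambda$ of $\Omega$ has $1+1/\lambda<1+1/c$, so $\Omega\succ cI$.

Every positive definite $2\times2$ matrix $\Omega'$ satisfies
$$\det(\Omega'-cI)-c-c^2=c\,\det\Omega'\,\big[1+1/c-\det(I+\Omega'^{-1})\big].$$
Both sides vanish at $\Omega'=\Omega$. It therefore suffices to find a reversal whose noise matrix $\Omega_\tau$ satisfies
$$\det(\Omega_\tau-cI)\ge\det(\Omega-cI). \tag{3.5}$$

Extend the schedule from $[0,t]$ to $[0,2t]$ by $G(t+s)=-G(t-s)$, so that $\Phi(2t)=I$. For $p\in[0,2t]$ define
$$\|\Phi(p)\|=e^{gr},\qquad\tau=(p-r)/2 .$$
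Both $r\in[0,p]$ and $\tau\in[0,t]$ are continuous in $p$. Besides the bound $e^{g|p-s|}$, we have $\|\Phi(p,s)\|\le\|\Phi(p)\|\,\|\Phi(s)^{-1}\|\le e^{g(r+s)}$. Moreover,
$$\min(r+s,|p-s|)=|x_\tau(s)+r|.$$
Since $\Phi(p,s)$ has determinant one, it follows that
$$\operatorname{tr}\big(P(p)^{-1}P(s)\big)\le2\cosh2g\big(x_\tau(s)+r\big),\qquad\operatorname{tr}P(p)^{-1}=2\cosh2gr .$$
The arithmetic–geometric mean inequality now gives
$$0<2\sqrt{\det(\Omega-cI)}\le\operatorname{tr}\big(P(p)^{-1}(\Omega-cI)\big)\le A(p)+B(p), \tag{3.6}$$
where
$$A(p)=e^{2gr}\big(\nu_-(t,\tau)-c\big),\qquad B(p)=e^{-2gr}\big(\nu_+(t,\tau)-c\big).$$

At $p=0$ we have $r=\tau=0$, so $A<B$. At $p=2t$ we have $r=0$ and $\tau=t$, so $A>B$. Hence $A=B$ for some $p$, and both are then positive by (3.6). At that point
$$A+B=2\sqrt{AB}=2\sqrt{\det(\Omega_\tau-cI)},$$
which proves (3.5).

Finally, $\tau=0$ and $\tau=t$ give the same value in (3.4). At $\tau=0$ we have $\partial_\tau\log\nu_\pm=\mp4g$ and $\nu_+>\nu_-$. The derivative of the objective there is $g[(1+\nu_+)^{-1}-(1+\nu_-)^{-1}]<0$, so neither endpoint is a minimizer. ∎

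The constant symmetric coupling is thus never optimal for this objective. It erases the difference mode while protecting the common mode. The reversal lets the two modes take turns.

## 4. The Nonlinear Coupling

For nonlinear $u$ the transition kernel is no longer Gaussian, so we bound its entropy directly. The bound uses only the mean square strain,
$$\tfrac1D\|S\|_F^2\le g^2\quad\text{almost everywhere},\qquad S=\tfrac12(\nabla u+\nabla u^\intercal). \tag{4.1}$$
Every $u\in\mathcal U_g$ satisfies (4.1).

**Theorem 3.** *Let $u$ be a coupling of finite strength satisfying (4.1), and put $\omega=\sqrt{\beta^2+g^2}$. For every starting point $z$,*
$$\mathsf N(Z_t\mid Z_0=z)\le\sigma_W^2e^{-\beta t}\,\frac{\sinh\omega t}{\omega}. \tag{4.2}$$
*For all data satisfying (2.2),*
$$\mathcal I_u(t)\ge\frac12\log\frac{\sigma^2+\nu(t)}{\sigma_W^2e^{\beta t}\,\omega^{-1}\sinh\omega t}\ge\frac12\log\Big(1+\frac{\sigma^2}{\nu(t)}\Big)-\frac{g^2t^2}{12}. \tag{4.3}$$

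*Proof.* We work with (2.4), whose strain $S$ also obeys (4.1). First take $\tilde u$ smooth in space and start from $\mathcal N(z,\delta I)$. Appendix A justifies the calculus below and removes both restrictions.

Let $\rho$ be the density of $\tilde Z_t$, and set
$$\ell=\log\rho,\qquad H=-\nabla^2\ell,\qquad J=\mathbb E|\nabla\ell|^2=\mathbb E\operatorname{tr}H.$$
The equation $\partial_t\rho+\tilde u\cdot\nabla\rho=\frac w2\Delta\rho$ gives
$$\dot h=\tfrac w2J,\qquad\dot J=-2\,\mathbb E[\nabla\ell^\intercal S\,\nabla\ell]-w\,\mathbb E\|H\|_F^2 .$$
The terms containing $w$ are the usual heat flow identities [10]. The remaining term comes from differentiating the transport equation $\partial_t\ell=-\tilde u\cdot\nabla\ell$ in space.

Because $\tilde u$ is divergence free, an integration by parts gives, with summation over indices,
$$\mathbb E[\nabla\ell^\intercal S\,\nabla\ell]=\int\partial_k\tilde u_i\,\partial_i\rho\,\partial_k\ell=-\int\rho\,\partial_k\tilde u_i\,\partial_i\partial_k\ell=\mathbb E\operatorname{tr}(SH).$$
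Completing the square and using $\operatorname{tr}S=0$,
$$\dot J=\frac1w\mathbb E\|S\|_F^2-w\,\mathbb E\Big\|H+\frac Sw\Big\|_F^2\le\frac{Dg^2}w-\frac{wJ^2}D .$$
Thus $y=wJ/D=\frac d{dt}\log\mathsf N(\tilde Z_t)$ obeys $\dot y\le\omega^2-(y-\beta)^2$. Equivalently, $f=e^{-\beta t}\mathsf N(\tilde Z_t)$ obeys
$$\ddot f\le\omega^2f,\qquad f(0)=\delta,\qquad\dot f(0)=\sigma_W^2-\beta\delta. \tag{4.4}$$
Duhamel's formula gives $f\le\delta\cosh\omega t+\sigma_W^2\,\omega^{-1}\sinh\omega t$. Letting $\delta\to0$ proves (4.2).

Appendix A also shows that $\mathsf N(\tilde Z_t)\ge\sigma^2+\nu(t)$ for the process started from the data. Subtracting entropies gives the first inequality in (4.3). The product formula for $\sinh$ gives the second:
$$\log\frac{\beta\sinh\omega t}{\omega\sinh\beta t}=\sum_{m\ge1}\log\frac{\pi^2m^2+\omega^2t^2}{\pi^2m^2+\beta^2t^2}\le\sum_{m\ge1}\frac{g^2t^2}{\pi^2m^2}=\frac{g^2t^2}6 .\qquad∎$$

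Under (4.1), the bound (4.2) is sharp whenever $D(\omega-\beta)/2\omega$ is an integer. Equality then holds at all times for a constant symmetric drift matrix with eigenvalues $\pm\omega$ and trace $-D\beta$.

As an application, take Gaussian data with $\alpha=\beta=1$ and $\sigma=\sigma_W$, as in Figure 5 of [1]. Without coupling, $t_C\approx0.1362$. By (4.3), every $u\in\mathcal U_1$ has $t_C\ge0.1357$. No coupling of this strength, linear or not, lowers the collapse time by even $0.4\%$.

## 5. The Strong Coupling Limit

The three classes separate once $g$ is large.

**Theorem 4.** *Fix $\beta,\sigma_W,\alpha,\sigma,v>0$. There are positive constants $c,C,g_0$, depending only on these, such that for every $d$, all data satisfying (2.2) and all $g\ge g_0$,*
$$\inf_{\mathcal C_g}t_C\ge c, \tag{5.1}$$
$$\tfrac32\log g-C\le g\inf_{\mathcal L_g}t_C\le\tfrac32\log g+C, \tag{5.2}$$
$$\log g-C\le g\inf_{\mathcal U_g}t_C\le\log g+C\sqrt{\log g\,\log\log g}. \tag{5.3}$$
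*Both upper bounds are achieved by cross couplings.*

The couplings we construct act only for a time $O(\log g/g)$. If they are then switched off, the forward process converges to the usual Gaussian prior, even though $g>\beta$.

The lower bound in (5.3) follows from (4.3), since $\mathcal I_u(t)\le\alpha$ forces $(\beta+\omega)t\ge\log(2\omega\sigma^2/\sigma_W^2)-2\alpha$. The other claims are proved below.

### 5.1. Constant Couplings and Linear Schedules

Fix a linear schedule and an orthonormal basis $e_i$, and let $v_i=\mathbb E(e_i\cdot Z_0)^2$. By (2.5), the coordinate $e_i\cdot Z_0$ can be estimated from $Z_t$ with mean square error at most $\min(\Omega_{ii},v_i)$. Subadditivity and the Gaussian maximum entropy bound give
$$h(Z_0\mid Z_t)\le\frac12\sum_i\log\big(2\pi e\min(\Omega_{ii},v_i)\big).$$
Now $\min(\Omega_{ii},v_i)\le\min(\Omega_{ii},v)\,e^{v_i/v}$ and $\sum_iv_i\le vD$. Writing $\log_+=\max(\log,0)$, we obtain
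$$\mathcal I_u(t)\ge\frac1{2D}\sum_i\log_+\frac v{\Omega_{ii}}-c_0,\qquad c_0=\frac12\log\frac{ev}{\sigma^2}. \tag{5.4}$$

*Proof of (5.1).* Since $G$ is traceless, $G^\intercal$ has a unit eigenvector $a\in\mathbb C^2$ whose eigenvalue has nonnegative real part. Then $|e^{-G^\intercal s}a|\le1$ for $s\ge0$, so $\Omega(t)$ has at least $d$ eigenvalues no larger than $\nu(t)$. By (5.4), $\mathcal I_u(t)\ge\frac14\log(v/\nu(t))-c_0$. This exceeds $\alpha$ on a time interval that does not depend on $g$. ∎

*Proof of (5.2).* Put $p=2t/3$. Let $e_i$ be an eigenbasis of $P(p)$, with eigenvalues $e^{y_i}$, so that $\sum_iy_i=0$. Applying (3.2) from the times $0$ and $p$ gives
$$P_{ii}(s)\le\min\big(e^{2gs},e^{y_i+2g|s-p|}\big).$$
The integral of this bound is at most $g^{-1}e^{y_i/2+gp}$ over $[0,p]$, and at most $g^{-1}e^{y_i+2g(t-p)}$ over $[p,t]$. Since $gp=2g(t-p)=2gt/3$,
$$\log\frac v{\Omega_{ii}}\ge R-\max(y_i/2,\,y_i),\qquad R=\log\frac{vg}{2\sigma_W^2}-2\beta t-\frac{2gt}3 .$$
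If $R\ge0$, then $\log_+(v/\Omega_{ii})\ge(R-y_i)/2$ for either sign of $y_i$, and (5.4) gives $\mathcal I_u(t)\ge R/4-c_0$. So $\mathcal I_u(t)\le\alpha$ implies $R\le4(\alpha+c_0)$, which is the lower bound.

For the upper bound, use the reversal at $\tau=t/3$. By (3.1), both $\nu_\pm$ are at least $\nu_*=\sigma_W^2(e^{2gt/3}-1)/(2g)$. The capacity of the Gaussian channel gives $\mathcal I_u(t)\le\frac12\log(1+v/\nu_*)$. This is at most $\alpha$ when $gt=\frac32\log g+C$ with $C$ large. ∎

The factor $3/2$ has a simple origin. Contracting one mode to the noise scale takes time $\log g/(2g)$ and stretches the other mode by the same factor. The second mode then needs twice as long. A nonlinear coupling can avoid this cost by cutting the stretched mode and restacking the pieces.

### 5.2. The Baker's Map Coupling

We now prove the upper bound in (5.3). Put $L=\log g$, with $g$ large. We construct a cross coupling with $\mathcal I_u(T/g)=O(1/L)$ for some $T=L+O(\sqrt{L\log L})$.

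**Reduction to the plane.** We apply the same planar coupling to each pair $(X_i,Y_i)$. These $d$ channels are independent, and mutual information is concave in the input law. Hence $I(Z_0;Z_t)\le d\,I(\bar Z_0;\bar Z_t)$, where $\bar Z$ is a uniformly chosen pair and $\mathbb E|\bar Z_0|^2\le2v$.

For an offset $\theta$, set $\zeta(s)=e^{\beta s/g}\bar Z_{s/g}/L+(\theta,0)$. Then
$$d\zeta=b(\zeta,s)\,ds+\epsilon e^{\beta s/g}dB_s,\qquad\epsilon=\frac{\sigma_W}{L\sqrt g},$$
and we may choose $b$ to be any cross coupling of strength one. Let $\theta$ be uniform on $[-\frac18,\frac18]$, independent of everything else. We will prove
$$I(\zeta(0);\zeta(T))=O(1/L). \tag{5.5}$$
Since $I(\bar Z_0;\zeta(T)\mid\theta)\le I(\zeta(0);\zeta(T))$, some fixed $\theta$ then gives the required coupling.

**One cycle.** Set
$$K=\big\lceil e^{\sqrt{L\log L}}\big\rceil,\qquad\delta=L^{-3},\qquad\lambda=\delta^{-1/2}.$$
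The fields $\pm(-y,x)$ rotate the plane, and the fields $\pm(y,x)$ stretch it along a diagonal. Together they realize $A_a=\operatorname{diag}(a,1/a)$ in time $|\log a|+\pi/2$.

Let $\psi$ be the continuous staircase that equals $m$ on $[m-\frac12+\delta,\,m+\frac12-\delta]$ for each integer $m$ and is linear in between. The field $(0,\psi(x/\lambda)/\lambda)$ has Lipschitz constant $\frac12$. Apply $A_\lambda$, run this field for unit time, and apply $A_{1/\lambda}$. This realizes the shear $(x,y)\mapsto(x,y+\psi(x))$ in time $O(\log L)$. The shear $(x,y)\mapsto(x-\psi(y),y)$ is realized in the same way.

A cycle consists of $A_K$ followed by these two shears, in this order. It lasts $T_1=\log K+O(\log L)$. Let $k$ be the least integer with $K^{k-1}\epsilon\ge L$. We run $2k$ cycles and then set $b=0$ for unit time. Since $k\log K=L/2+O(\log K)$, the total duration is
$$T=2kT_1+1=L+O\big(\sqrt{L\log L}\big).$$

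**Comparison with a noisy baker's map.** In cycle $j$, consider the linear equation obtained by replacing the two staircase fields by zero. Start it at the origin and drive it with the noise of that cycle. Call its final value $(\xi_j,\eta_j)$.

These vectors are centered Gaussians, independent of one another and of $\zeta(0)$. The last unit of time alone gives $\operatorname{Var}\xi_j\ge\epsilon^2\int_0^1e^{-2s}ds\ge\epsilon^2/4$. Define $(x_0,y_0)=\zeta(0)$ and
$$x_{j+1}=Kx_j+\xi_j-m_j,\qquad y_{j+1}=y_j/K+m_j+\eta_j, \tag{5.6}$$
where the integer $m_j$ is chosen so that $x_{j+1}\in[-\frac12,\frac12)$.

Let $\mathcal E$ be the event that

1. $|x_0|,|y_0|\le\frac14$;
2. $|x_j|\le\frac12-4\delta$ for $1\le j\le2k$;
3. within each cycle, the accumulated noise $\int\epsilon e^{\beta s/g}dB_s$ stays below $g^{-1/3}$ in norm.

The first condition fails with probability $O(L^{-2})$ by Markov's inequality. Because of $\theta$, the density of $x_0$ modulo one is at most $4$. Multiplication by an integer and addition of an independent variable preserve this bound, so the second condition fails with probability at most $64k\delta$. The third fails with probability $O(L^{-2})$ by the Gaussian maximal inequality. Hence $\mathbb P(\mathcal E^c)=O(L^{-2})$.

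We claim that on $\mathcal E$, for $0\le j\le2k$,
$$\zeta(jT_1)=(x_j,y_j),\qquad|y_j|/K\le\tfrac12-2\delta. \tag{5.7}$$
This holds for $j=0$. Assume it for some $j<2k$. By Grönwall's inequality, during the cycle $\zeta$ stays within $e^{T_1}g^{-1/3}\le\delta$ of the noiseless trajectory from $(x_j,y_j)$. The same bound holds for $|(\xi_j,\eta_j)|$.

Now $|Kx_j-m_j|\le|x_{j+1}|+|\xi_j|\le\frac12-2\delta$. So the first noiseless shear adds $m_j$ to $y$, and by (5.7) the second subtracts $m_j$ from $x$. In both shears the argument of $\psi$ is at least $\delta$ away from the ends of its flat interval. The staircase fields therefore take equal values on the noisy and noiseless trajectories.

The difference of the two trajectories thus solves the linear equation above and ends at $(\xi_j,\eta_j)$. This gives $\zeta((j+1)T_1)=(x_{j+1},y_{j+1})$. Also $|y_{j+1}|\le K|x_j|+2\le K(\frac12-2\delta)$, which completes the induction.

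**Loss of memory.** Modulo one,
$$x_k=K^kx_0+\sum_{j<k}K^{k-1-j}\xi_j .$$
The sum is Gaussian with variance at least $L^2/4$. By its Fourier series, the law of $x_k$ given $\zeta(0)$ is within total variation $\sum_{m\ge1}e^{-\pi^2m^2L^2/2}$ of the uniform law. A maximal coupling gives a uniform variable $U$ with $\mathbb P(U\ne x_k)=O(L^{-2})$, such that $U$, $\zeta(0)$ and the noise after time $kT_1$ are mutually independent.

Run (5.6) for $k\le j<2k$ from the point $(U,0)$, and call the result $V^*$. It is independent of $\zeta(0)$. Put $V=\zeta(2kT_1)$ and $\Delta=V-V^*$. The $x$ coordinate in (5.6) evolves autonomously, so on $\mathcal E\cap\{U=x_k\}$,
$$|\Delta|=|y_k|K^{-k}\le K^{1-k}\le\epsilon/L .$$
Hence $q=\mathbb P(|\Delta|>\epsilon/L)=O(L^{-2})$. We also have $\mathbb E|\Delta|^2\le g^{O(1)}$. For $V$ this follows from $|b(\zeta,s)|\le|\zeta|$, $T\le2L$ and Grönwall's inequality. For $V^*$ it follows from (5.6), where $|m_j|\le K+|\xi_j|$.

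Finally, $\zeta(T)=V+\Gamma$, where $\Gamma$ is an independent isotropic Gaussian with variance at least $\epsilon^2$ per coordinate. The independence of $V^*$ and $\zeta(0)$ gives
$$I(\zeta(0);\zeta(T))\le I(\zeta(0);\zeta(T)\mid V^*)\le h(\Delta+\Gamma)-h(\Gamma).$$
Condition on whether $|\Delta|>\epsilon/L$, at a cost of the binary entropy $h_2(q)$, and use the Gaussian maximum entropy bound in each case. The right side is at most
$$h_2(q)+\log(1+L^{-2})+q\log\Big(1+\frac{\mathbb E|\Delta|^2}{q\epsilon^2}\Big)=O(1/L).$$
This proves (5.5) and completes the proof of Theorem 4. ∎

## 6. Discussion and Future Directions

Two separate mechanisms prevent the couplings of [1] from postponing collapse by much. When $gt_C$ is small, Theorem 3 limits every coupling. When $g$ is large, a constant $2\times2$ coupling always leaves one mode protected. Time dependence removes the second obstacle, which supports the suggestion of [1] that the order of the interactions matters. Nonlinearity gains a further factor of $3/2$ asymptotically, and no more.

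These results concern the collapse time (2.3). They do not show that a later collapse improves the samples of a trained network, and the score of the baker's map coupling may be hard to learn. Since $t_C$ depends only on the coupling up to that time, the rest of the schedule remains available for steering speciation.

We have not found the nonlinear optimum at finite $g$, or the second order term in (5.3). We also do not know whether Theorem 2 extends to more than two modalities. Its proof uses an identity special to $2\times2$ determinants.

## Appendix A. Derivation of the Entropy Bounds for Lipschitz Couplings

**Regularity.** Mollifying $\tilde u$ in space preserves (4.1), the Lipschitz constant and the vanishing divergence. It also makes all spatial derivatives of positive order bounded. For each noise path, the solution map $\phi_t$ of (2.4) is then a volume preserving diffeomorphism. On bounded time intervals, the derivatives of positive order of $\phi_t^{-1}$ have deterministic bounds.

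For Gaussian $\rho_0$, we have $\rho_t(z)=\mathbb E\,\rho_0(\phi_t^{-1}z)$ and $|\partial^a\rho_0|\le C_a\rho_0^{9/10}$. The chain rule and Jensen's inequality give
$$|\partial^a\rho_t|\le C_a'\,\rho_t^{9/10}.$$
Moreover, $|\phi_t^{-1}z|\ge c|z-\phi_t(0)|$ and $\phi_t(0)$ has Gaussian tails, so $\rho_t(z)\le Ce^{-c|z|^2}$.

Each integrand in §4 is a product of $\rho$, at most four ratios $\partial^a\rho/\rho$, a polynomially bounded factor and possibly $\log\rho$. All are therefore dominated by a Gaussian. This justifies differentiation under the integral and integration by parts between switching times. The quantities $h$ and $J$ are continuous across those times.

**Passing to the limit.** By (4.4), the function $\dot f\sinh\omega t-\omega f\cosh\omega t$ is nonincreasing and initially negative. Hence
$$J\le\frac D{w(t)}\,(\beta+\omega\coth\omega t),$$
uniformly in $\delta$ and in the mollification scale. As both tend to zero, Grönwall's inequality shows that the approximations converge in $L^2$ to the solution started at $z$.

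We use the Euclidean HWI inequality [18]. For laws $\pi,\pi'$ with finite second moments,
$$h(\pi)\le h(\pi')+\sqrt{J(\pi')}\;W_2(\pi,\pi').$$
Taking $\pi'$ to be the approximation and $\pi$ the limit proves (4.2) in general.

**The marginal entropy.** On a partition of $[0,t]$, alternate the deterministic flow of $\tilde u$ with the noise increments. The flow preserves volume and hence entropy. By the entropy power inequality, each increment raises $\mathsf N$ by at least its variance. The result has entropy power at least $\sigma^2+\nu(t)$.

By Grönwall's inequality, it converges to $\tilde Z_t$ in $L^2$ as the mesh tends to zero. Entropy is upper semicontinuous under this convergence, because relative entropy with respect to a Gaussian is lower semicontinuous. Thus $\mathsf N(\tilde Z_t)\ge\sigma^2+\nu(t)$. The same argument gives $\mathsf N(\tilde Z_t\mid Z_0=z)\ge\nu(t)$, so both entropies subtracted in (4.3) are finite.

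## References

[1] E. Albrychiewicz, A. Franco Valiente and L.-C. Chen, *Dynamical Regimes of Multimodal Diffusion Models*, arXiv:2602.04780.

[2] G. Biroli, T. Bonnaire, V. de Bortoli and M. Mézard, *Dynamical regimes of diffusion models*, Nat. Commun. 15 (2024) 9957.

[3] Y. Song et al., *Score-based generative modeling through stochastic differential equations*, ICLR (2021).

[4] H. Hunt, M. Kamb and S. Ganguli, *An exact information theory of generalization phase transitions in Bayesian diffusion models*, arXiv:2607.08041.

[5] H. Lu and Y. Tang, *Steering Dynamical Regimes of Diffusion Models by Breaking Detailed Balance*, arXiv:2602.15914.

[6] E. Albrychiewicz, A. Franco Valiente, L.-C. Chen and V. Z. Zhao, *Interpreting the Synchronization Gap: The Hidden Mechanism Inside Diffusion Transformers*, arXiv:2603.20987.

[7] S. T. Kong, W. Wang and R. Srikant, *Noise Schedule Design for Diffusion Models: An Optimal Control Perspective*, arXiv:2605.21911.

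[8] T. Pang, Z. Shen and R. Zhang, *Forward-Evolution Error Analysis and Adaptive Design for Matrix-Valued Diffusion Models*, arXiv:2608.15103.

[9] M. H. M. Costa, *A new entropy power inequality*, IEEE Trans. Inf. Theory 31 (1985) 751.

[10] C. Villani, *A short proof of the "concavity of entropy power"*, IEEE Trans. Inf. Theory 46 (2000) 1695.

[11] P. Li and S.-T. Yau, *On the parabolic kernel of the Schrödinger operator*, Acta Math. 156 (1986) 153.

[12] S. Li and X.-D. Li, *On the Shannon entropy power on Riemannian manifolds and Ricci flow*, arXiv:2001.00410.

[13] E. Hess-Childs, R. Raquépas and K. Rowan, *Divergence-free drifts decrease concentration*, arXiv:2503.16723.

[14] C. Seis, *Bounds on the rate of enhanced dissipation*, arXiv:2003.08794.

[15] T. M. Elgindi, K. Liss and J. C. Mattingly, *Optimal enhanced dissipation and mixing for a time-periodic, Lipschitz velocity field on $\mathbb T^2$*, arXiv:2304.05374.

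[16] G. Iyer, E. Lu and J. Nolen, *Using Bernoulli maps to accelerate mixing of a random walk on the torus*, Quart. Appl. Math. 82 (2024) 359.

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley (2006).

[18] C. Villani, *Optimal Transport: Old and New*, Springer (2009), Chapter 20.
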